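# The Limits of Low-rank Hessians in Zeroth-order Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finding an $\eta$-stationary point of a nonconvex average of smooth losses on $\mathbb R^n$ whose Hessians have rank at most $r$. The zeroth-order cubic Newton method of Liu, Peng, Wang and Yu takes $O(\eta^{-3/2})$ iterations and $O(n\eta^{-7/2})+\widetilde O(n^2r\eta^{-5/2})$ evaluations. We prove lower bounds for all randomized algorithms, in dimension $O(\log^2(1/\eta))$ and with the number of losses unrestricted. Rank two already forces $\widetilde\Omega(\eta^{-3/2})$ iterations, even if each iteration reveals every derivative of every loss. Rank three already forces $\widetilde\Omega(\eta^{-3})$ evaluations of sampled losses. These are the exponents of the problem without any rank condition.

Both thresholds are exact for losses that have bounded derivatives and depend nonlinearly on only $r$ linear forms. For such losses, with unrestricted computation, the optimal number of iterations is $\widetilde\Theta(\eta^{-1})$ when $r=1$, and $\widetilde O(n\eta^{-2})$ evaluations suffice when $r\le2$.

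## 1 Introduction

We study the information needed to find an approximate stationary point of
$$F(x)=\frac1N\sum_{\xi=1}^N f(x;\xi),\qquad x\in\mathbb R^n, \tag{1}$$
where the losses $f(\cdot;\xi)$ are smooth, unknown and possibly nonconvex.

### 1.1 Losses with Low-rank Hessians

A loss in a generalized linear model depends on $x$ through one linear form, so its Hessian has rank at most one. A linear model with $r$ outputs gives rank at most $r$. Liu et al. (2024) use such structure to recover sample Hessians from few function values and insert them into the cubic Newton method. This reduces the power of $n$ in the cost of Hessian estimation. The powers of $1/\eta$ remain those of Balasubramanian and Ghadimi (2022), who assume nothing about rank.

### 1.2 The Key Question

> *For which ranks can low-rank sample Hessians improve the dependence on the accuracy, either in the number of iterations or in the number of evaluations?* **(Q)**

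### 1.3 Our Approach

#### 1.3.1 Upper bounds

If the optimality gap is $\Delta$, an $\eta$-stationary point lies within distance about $\Delta/\eta$. On a ball of that radius, a loss that depends on one or two linear forms can be tabulated cheaply. We minimize the resulting model of $F$ plus a small penalty. This halves the gap, and we repeat.

#### 1.3.2 Lower bounds

The algorithm above shows that a hard instance must hide information at every scale of function values. We therefore attach a secret location in an $r$-dimensional table to each node of a binary tree. The location of a node is the sum of two shares, which are stored at the locations of its children. An algorithm can either search the table of a node or find both children. For $r=2$ with exact information, and for $r=3$ with sampled information, the cost of searching at least doubles on average from one level to the next. Skipping the children then saves essentially nothing.

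The main task is to realize this search problem by a smooth function that has no approximate stationary point away from the root's location. We use a clock variable. It is pushed forward when the locations currently in use are correct, and backward otherwise.

### 1.4 Prior Arts

Without rank restrictions, cubic regularization takes $O(\eta^{-3/2})$ iterations (Nesterov and Polyak, 2006), which is optimal (Carmon et al., 2020). The hard function of Carmon et al. is built from a chain of bivariate links. Writing that chain as an *average* multiplies each link by the number of links. After the smoothness constants are restored, only $O(1/\eta)$ links remain.

In the stochastic setting, Fang et al. (2018) reach a small gradient with $O(n\eta^{-3})$ evaluations, and a second-order stationary point with $\widetilde O(\eta^{-3})$ sample gradients. Lower bounds with exponent $3$ are due to Arjevani et al. (2020) and, for smooth reusable samples, to Chen et al. (2026). These use growing dimension and do not bound the rank.

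A hard function of $d$ variables has Hessian rank at most $d$, so low-dimensional lower bounds are also close to our work. Wu et al. (2026) treat second-order methods in logarithmic dimension. Zhou et al. (2026) prove gradient descent optimal for Lipschitz gradients when $d\ge7$. Sun and Bao (2026) determine the second-order complexity on a cube of fixed dimension, using recursively hidden paths. Our rank-two bound cannot come from a function of two variables, since $O(1/\eta)$ queries suffice in the plane (Hollender and Zampetakis, 2023). Bounds on the Hessian trace (Yue et al., 2023) address the factor $n$, which we do not try to optimize.

Several ingredients are borrowed. The algorithm combines the iteration behind the variational principles of Ekeland (1974) and Borwein and Preiss (1987), multilevel Monte Carlo (Giles, 2008), and the recovery of linear forms from gradients (Fornasier et al., 2012). Merging verified records along a binary tree follows the idea of Valiant (2008). Encoding a verifiable computation as continuous local search appears in Hubáček and Yogev (2017).

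### 1.5 Summary of Contributions

For the class $\mathcal F_r^n$ of Section 2, in dimension $n\asymp\log^2(1/\eta)$ with a large enough constant, the optimal cost of reaching $\|\nabla F\|\le\eta$ is as follows, up to logarithmic factors.

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| Iterations (full queries) | $\eta^{-1}$ | $\eta^{-3/2}$ | $\eta^{-3/2}$ |
| Evaluations (sampled queries) | $\eta^{-2}$ | $\eta^{-2}$ | $\eta^{-3}$ |

We prove all the lower bounds (Theorem 2) and the upper bounds with exponents $1$ and $2$ (Theorem 1). The other upper bounds are those of Nesterov and Polyak and of Fang et al. In particular, the iteration count of Liu et al. is optimal up to logarithms for every $r\ge2$, and their exponent $7/2$ cannot be brought below $3$ for any $r\ge3$.

## 2 Notations and Conventions

**Assumption 1.** Every loss is $C^2$, satisfies $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$, and has a $1$-Lipschitz Hessian. Moreover, $F(0)-\inf F\le1$.

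**Assumption 2.** Every loss has *index at most $r$*. That is, $f(x;\xi)=\phi_\xi(A_\xi x)+\langle c_\xi,x\rangle$ for unknown $\phi_\xi$, $c_\xi$ and $A_\xi\in\mathbb R^{r\times n}$.

Let $\mathcal F_r^n$ be the class of problems (1), with arbitrary $N$, that satisfy both assumptions. These problems satisfy Assumptions 1–4 of Liu et al. with rank $r$ and absolute constants, so our lower bounds apply to their class. For $r=1$, Assumption 2 is equivalent to the Hessian having rank at most one everywhere (Hartman and Nirenberg, 1959). For $r\ge2$ it is stronger than the rank condition.

We use two oracles.

- A **full query** at $x$ returns the value and all existing derivatives of every loss at $x$. It contains all the information used in a cubic Newton iteration, whatever the batch size.
- A **sampled query** returns $f(x;\xi)$. The algorithm chooses $x$, and either reuses an earlier sample or draws a new uniform $\xi$, whose label it does not see.

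Computation between queries is free. A point is *second-order $\eta$-stationary* if $\|\nabla F\|\le\eta$ and $\nabla^2F\succeq-\sqrt\eta\,I$ there.

The letters $C,c>0$ denote absolute constants that may change between occurrences. Tildes hide powers of $\log(n/\eta)$ in upper bounds and powers of $\log(1/\eta)$ in lower bounds.

## 3 The Algorithm, the Hard Instance and Main Results

### 3.1 Halving the Gap

**Algorithm 1.** Set $J=\lceil\log_2(8/\eta^2)\rceil$, $\vartheta=\eta/(8J)$ and $x_0=0$. For $k=0,\dots,J-1$:

1. Let $B_k$ be the closed ball of radius $R_k=2^{-k}/\vartheta$ about $x_k$.
2. Using Lemma 2 below, build a continuous $\widehat F$ that approximates $F-F(x_k)$ within $2^{-k}/4$ on $B_k$.
3. Let $x_{k+1}$ minimize $\widehat F(x)+\vartheta\sum_{j\le k}\|x-x_j\|$ over $B_k$.

Output $x_J$.

**Theorem 1.** Let $\eta\in(0,1/2)$. With probability at least $2/3$, Algorithm 1 outputs a second-order $\eta$-stationary point using

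- (i) $O(\eta^{-1}\log^4(1/\eta))$ full queries on $\mathcal F_1^n$;
- (ii) $\widetilde O(n\eta^{-2})$ sampled queries on $\mathcal F_2^n$.

Step 3 is a global minimization, so the theorem makes no claim about running time.

### 3.2 Lower Bounds

**Theorem 2.** There are absolute constants $K_1,\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and $n\ge K_1\log^2(1/\eta)$. Suppose that, on every problem in $\mathcal F_r^n$, a randomized algorithm makes at most $Q$ queries and outputs a point with $\|\nabla F\|\le\eta$ with probability at least $2/3$. Then
$$Q\ge\eta^{-a}/\log^{K_1}(1/\eta),$$
where

- (i) $a=1$ for full queries and $r\ge1$;
- (ii) $a=3/2$ for full queries and $r\ge2$;
- (iii) $a=2$ for sampled queries and $r\ge1$;
- (iv) $a=3$ for sampled queries and $r\ge3$.

Parts (iii) and (iv) remain true if a sampled query also returns all derivatives of the sampled loss.

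Part (iii) is a standard two-point argument. The other parts use the following construction.

### 3.3 The Hard Instance

Fix $r\le3$ and a depth $D\ge2$. Put $\Lambda=KD$ and $V=\Lambda^3$, where $K$ is a large absolute constant. In Section 4.2 the constants $C$ do not depend on $K$, so we may assume $CD\le\Lambda/10$ there.

For $0\le i\le D$, let $M_i=2^{\lfloor2i/3\rfloor}$ for full queries and $M_i=2^i$ for sampled queries. Define the length scales
$$w_i=2^i/M_i,\qquad \rho_i=\Lambda^3w_i,\qquad \ell_i=\Lambda^42^i .$$
Then $w_i\le w_{i+1}\le2w_i$, $\ell_i\ge\Lambda\rho_i$, and $\ell_i/w_i$ is nondecreasing.

#### 3.3.1 The hidden data

The nodes of level $i$ are $v=(i,j)$ with $0\le j<2^{D-i}$. The root is $(D,0)$, and any other node has parent $v^+=(i+1,\lfloor j/2\rfloor)$. We write $v',v''$ for the children of $v$. Terms that refer to missing children are zero.

Each non-root node of level $i$ receives an independent uniform *share* $m_v\in\{0,\dots,M_{i+1}-1\}^r$. Set
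$$b_v=(j+2)\ell_i,\qquad a_v=m_{v'}+m_{v''},\qquad p_v=b_v\mathbf 1+10\rho_ia_v .$$
The *cells* of $v$ are the closed balls of radius $4\rho_i$ in $\mathbb R^r$ with centers $b_v\mathbf 1+10\rho_ia$, for $a\in\{0,\dots,2M_i-1\}^r$. These centers lie in $b_v\mathbf 1+[0,\ell_i]^r$. The *true cell* is the one centered at $p_v$.

The *word* of $v$ consists of a *flag* bit equal to $1$ and the binary *digits* of $m_v$, $a_{v'}$ and $a_{v''}$, where these exist. It has at most $CD$ bits, in a format that depends only on the level. The *weight* $\omega$ of a digit is its place value times $10\rho_{i+1}$ for $m_v$, and times $10\rho_{i-1}$ for $a_{v'}$ and $a_{v''}$. Thus $0<\omega\le\ell_i$. The true cell stores the word, and all other cells store zeros.

#### 3.3.2 The variables

Nodes with the same pair $(i,j\bmod64)$ share a *register*. The cells belonging to one register are disjoint. Each register has

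- a *head* $u\in\mathbb R^r$;
- a *reader* $y\in\mathbb R$ for each bit position;
- an *output* $z\in\mathbb R$ for each digit position.

There is also one *clock* $t\in\mathbb R$. In total there are at most $CD^2$ variables.

An output is meant to equal its digit times its weight. Accordingly, let $\hat p_v^{\rm ch}$ be $b_v\mathbf 1$ plus the coordinatewise sum of the outputs for $m_{v'}$ and $m_{v''}$ in the children's registers. Let $\hat p_v^{\rm par}$ be $b_v\mathbf 1$ plus the coordinatewise sum of the outputs for $a_v$ in the parent's register. Both equal $p_v$ when the outputs take their intended values.

#### 3.3.3 Reading a bit

Fix a smooth $\psi_0:\mathbb R^r\to[0,1]$, supported in the open unit ball, that equals $1-\|q\|^2$ for $\|q\|^2\le0.9$ and is at most $0.1$ elsewhere. Put
$$\psi(q)=\psi_0(q)-\psi_0(q-2\mathbf e_1),\qquad H(q)=\int_{-\infty}^0\psi(q+s\mathbf e_1)\,ds .$$
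Then $\partial_1H=\psi$, and $H$ is supported in $\|q\|<3$. Fix a smooth convex $\chi\ge0$ whose first three derivatives are bounded and which equals $Y^2/2$ for $|Y|\le2$. For a small absolute constant $\epsilon>0$, chosen before $K$, define the Moreau-type envelope
$$\bar H(q)=\max_Y\{\epsilon^{-1}H(q+\epsilon Y\mathbf e_1)-\chi(Y)\}.$$
The maximizer is the unique solution $Y^*(q)\in[-1,1]$ of $Y=\psi(q+\epsilon Y\mathbf e_1)$. Hence $\bar H$ is smooth and vanishes for $\|q\|\ge3$.

For a reader $y$ of level $i$, let $\zeta_p\in\{0,1\}$ be the bit stored at its position in the cell centered at $p$. With $q_p=(u-p)/\rho_i$ and $Y=y/\rho_i$, set
$$\mathcal R_y=\Lambda^5\ell_i\Big[\chi(Y)+\sum_p\zeta_p\bar H(q_p)-\epsilon^{-1}\sum_p\zeta_pH(q_p+\epsilon Y\mathbf e_1)\Big]. \tag{2}$$
The sums run over the cells of the register. We call each sum, with its prefactor, a *table*. A table is a function of $r$ linear forms, namely $u$ or $u+\epsilon y\mathbf e_1$. Nothing else in the construction depends on the shares.

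#### 3.3.4 The schedule

The *age* of $v=(i,j)$ is $\alpha_v=(t-b_v)/\ell_i$. Let $e_v=4$ for even $j$ and $e_v=3$ for odd $j$. We call $v$

- *young* if $\alpha_v\in[0,1)$;
- *mature* if $\alpha_v\in[1,e_v]$;
- *old* if $\alpha_v\in(e_v,e_v+2]$.

Since $\alpha_v=2\alpha_{v^+}+e_v-2$,
$$\text{the children of a young node and the parent of an old node are mature.} \tag{3}$$
Call $v$ *active* if $\alpha_v\in(-1,7)$. At most one node per register, and at most eight per level, are active at any time.

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $\int_0^1S=1/2$. The gate
$$\gamma_v^{[a,b]}(t)=S(\alpha_v-a+1)\,S(b+1-\alpha_v)$$
equals $1$ at ages in $[a,b]$ and vanishes at ages outside $(a-1,b+1)$. Define recursively
$$P_v=2Ve_v\ell_i+P_{v'}+P_{v''},\qquad d_v(t)=\frac{P_v}{\ell_i}S'(\alpha_v-e_v-1),$$
$$g_v(t)=\int_{-\infty}^t\big(2V\gamma_v^{[1,e_v]}+d_{v'}+d_{v''}-d_v\big). \tag{4}$$
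By induction, $P_v\le8V(i+1)\ell_i$. The positive terms in (4) have total integral $P_v$ and are supported at ages in $[0,e_v+1]$. The term $d_v$ removes the same mass at ages in $[e_v+1,e_v+2]$. Therefore
$$0\le g_v\le\Lambda^4\ell_i,\qquad 0\le d_v\le CVD,\qquad g_v\ge V\ell_i\ \text{ if $v$ is mature}. \tag{5}$$

#### 3.3.5 The objective

Each function in the following list is piecewise linear. We smooth it by convolution with a fixed even smooth probability density, dilated to have support $[-w_i,w_i]$, and keep the same symbol. Here $i$ is the level at which the function is used, and $i=D$ for $\kappa$.

- $\tau_i(s)$ is the distance from $s$ to $64\ell_i\mathbb Z$.
- $W_i(s)=\Lambda^4(\ell_i/w_i)(|s|-8\ell_i)_+$.
- $\varphi_\omega$ vanishes at $0$ and has slopes $-3,1,3$, with breakpoints $0$ and $\omega$.
- $\beta(y)$ has period $8$ in $Y=y/\rho_i$. It is $0$ on $[-3,Y_0]$, is $1$ on $[Y_0+\frac14,3]$, and is linear on the two remaining intervals. We take $Y_0=\frac12$ for flags and $Y_0=\frac14$ for digits.
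- $\kappa$ vanishes at $0$ and has slopes $-\Omega,-V,\Omega$, with breakpoints $-\ell_D$ and $4\ell_D$. Here $\Omega=\Lambda^6\ell_D/w_D$.

For a node $v$, let $h_v$ be the value of $\beta$ at the flag reader of its register. In the variables of that register, define
$$\begin{aligned}
\mathcal U_v&=\Lambda\sum_{k=1}^r\Big[\gamma_v^{[0,1]}\tau_i(u_k-\hat p^{\rm ch}_{v,k})+\gamma_v^{[3,6]}\tau_i(u_k-\hat p^{\rm par}_{v,k})\Big],\\
\mathcal N_v&=g_v(1-h_v)+\mathcal U_v-8\Lambda\gamma_v^{[1,4]}\sum_{\rm digits}\beta(y)\,\tau_i(z+\ell_i).
\end{aligned}$$
The parent term is omitted at the root. The three parts of $\mathcal N_v$ penalize a misplaced head, guide the head, and copy digits to outputs.

The term $\mathcal N_v$ vanishes unless $v$ is active, so its functions of $t$ are supported in $[0,9\ell_D]$. We extend them with period $128\ell_D$, which changes nothing for $t\in[-2\ell_D,5\ell_D]$. Finally, set
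$$G=\kappa(t)+\sum_v\mathcal N_v+\sum_{\rm registers}\Big[\sum_{k=1}^rW_i(u_k-t)+\sum_{\rm readers}\mathcal R_y+4\Lambda\sum_{\rm digits}\varphi_\omega(z)\Big].$$

**Proposition 1.** For every choice of shares, $G(0)-\inf G\le\Lambda^6\ell_D$. At every point with $\|\nabla G\|\le1$, the head of the root's register lies in the root's true cell.

## 4 Analysis

### 4.1 Analysis of Algorithm 1

At stage $k$, replace each loss by $(f(x_k+R_kx;\xi)-f(x_k;\xi))/R_k$. The new losses vanish at $0$, are $1$-Lipschitz, and have $\vartheta^{-1}$-Lipschitz gradients. Step 2 asks for their average within $\varepsilon=\vartheta/4$ on the unit ball. Lemmas 1 and 2 use this normalization.

**Lemma 1.** Let $f$ be a normalized loss of index at most $2$, and let $s,\delta\in(0,1/2]$. With
$$O\big(n+s^{-2}\log(1/\delta)+\log(n/(s\vartheta))\big)$$
evaluations, one can construct a $5$-Lipschitz function $\hat f$ of at most three orthonormal linear forms with $\hat f(0)=0$. With probability at least $1-\delta$, it satisfies $|\hat f-f|\le9s$ on the unit ball.

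*Proof.* Forward differences give a gradient to any prescribed accuracy $\nu$ with $n+1$ evaluations. Let $\hat c$ be such an estimate at $0$, and put $f_0=f-\langle\hat c,\cdot\rangle$. Then $f_0$ is $3$-Lipschitz, and $\nabla f_0$ is everywhere within $\nu$ of a fixed subspace $U$ of dimension at most $2$. Let $\Pi$ be the orthogonal projection onto $U$, and put $\Xi=2\sqrt n+2$.

We maintain an orthonormal list, initially empty. Let $P$ project onto its span, and put $E(x)=f_0(x)-f_0(Px)$. Repeat the following until the list has two vectors.

1. Evaluate $E$ at $Cs^{-2}\log(1/\delta)$ standard Gaussian points. Stop if none satisfies $\|x\|\le\Xi$ and $|E(x)|\ge s$.
2. Otherwise, bisect the segment $[Px,x]$ for such a point. Always keep a half on which the difference quotient of $f_0$ has magnitude at least $s/\Xi$. Once the length is at most $s\vartheta/(2\Xi)$, the directional derivative at an endpoint has magnitude at least $s/(2\Xi)$.
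3. Estimate $\nabla f_0$ at that endpoint. Its component orthogonal to the list has norm at least $s/(4\Xi)$. Normalize this component and append it.

Every appended vector is within $\nu'=C\nu\Xi^2/s^2$ of $U$. Choose $\nu$ so that $\nu'\Xi\le s/100$. We have $\|P(I-\Pi)\|\le2\nu'$ and $|f_0(x)-f_0(\Pi x)|\le\nu\|x\|$. Hence
$$|E(x)-E(\Pi x)|\le s/10\qquad\text{for }\|x\|\le\Xi.$$

Suppose $|E(x_*)|>3s$ at a point $x_*$ of the unit ball. Since $E$ is $6$-Lipschitz, every $x$ with $\|\Pi(x-x_*)\|\le s/6$ and $\|(I-\Pi)x\|\le2\sqrt n$ passes the test in step 1. These points have Gaussian measure at least $cs^2$. So the probability of stopping while such an $x_*$ exists is at most $\delta$.

If instead two vectors are found, then $\dim U=2$ and $\|P-\Pi\|\le2\nu'$. In that case $|E|\le s$ on the unit ball.

Finally, evaluate $f_0$ on an $s$-net, containing $0$, of the unit ball of the range of $P$. Let $\hat\phi$ be a $3$-Lipschitz extension of these values, and put $\hat f(x)=\langle\hat c,x\rangle+\hat\phi(Px)$. Its error is at most $3s+6s$. ∎

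**Lemma 2.** The normalized average can be approximated within $\varepsilon$ on the unit ball, with failure probability at most $1/(3J)$, using

- (i) $O(J\varepsilon^{-1}\log(J/\varepsilon))$ full queries if $r=1$;
- (ii) $\widetilde O(n\varepsilon^{-2})$ sampled queries if $r\le2$.

*Proof.* (i) Put $s=\varepsilon/(24J)$. Query $0$ and $m=\lceil Cs^{-1}\log(1/s)\rceil$ standard Gaussian points. Each loss has the form $\langle\nabla f(0),x\rangle+\phi(\langle a,x\rangle)$, where $\|a\|=1$, $\phi(0)=0$ and $|\phi'|\le2$.

If some observed gradient differs from $\nabla f(0)$, the difference gives $\pm a$. We then interpolate $\phi$ piecewise linearly, extending by constants. Otherwise we replace $\phi$ by zero. In both cases the error on $[-1,1]$ is at most $4$.

The error is at most $4s$ unless the projected query points miss one of the following:

- one of $\lceil2/s\rceil$ equal subintervals of $[-1,1]$;
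- the set $\{\phi'\ne0\}\cap[-1,1]$, when its measure exceeds $s$.

Such a miss has probability at most $Cs^{-1}e^{-csm}\le s$. So the expected uniform error is at most $8s$ for each loss, and hence for the average. Markov's inequality gives the claim.

(ii) Put $L=\lceil\log_2(36/\varepsilon)\rceil$ and $\delta=\varepsilon/(112L)$. For a random loss $f$, let $\hat f_j$ be the output of Lemma 1 with $s=2^{-j}$, and let $\hat f_0=0$. Let $X_j$ be $\hat f_j-\hat f_{j-1}$ clipped to $[-27\cdot2^{-j},27\cdot2^{-j}]$. If all $L$ applications of Lemma 1 to the same loss succeed, no clipping occurs on the unit ball. Thus $\sum_{j=1}^L\mathbb EX_j$ is within $9\cdot2^{-L}+28L\delta\le\varepsilon/2$ of the average.

Estimate $\mathbb EX_j$ from $m_j$ independent copies, and let $Z_j$ be the uniform error of this estimate. We bound $\mathbb EZ_j$ in two ways. Hoeffding's inequality on an $\varepsilon'$-net gives
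$$\mathbb EZ_j\le C2^{-j}\sqrt{n\log(3/\varepsilon')/m_j}+20\varepsilon'.$$

For the second bound we use the contraction inequality of Maurer (2016). For $1$-Lipschitz functions $\phi_l$, matrices $A_l$ and independent random signs $\sigma_l,\sigma_{lk}$, it states that
$$\mathbb E\sup_{\|x\|\le1}\sum_l\sigma_l\phi_l(A_lx)\le\sqrt2\,\mathbb E\sup_{\|x\|\le1}\sum_{l,k}\sigma_{lk}(A_lx)_k .$$
Each copy of $X_j$ vanishes at $0$ and is a $10$-Lipschitz function of at most six orthonormal linear forms. Symmetrization, applied to $\pm X_j$, therefore gives $\mathbb EZ_j\le C/\sqrt{m_j}$.

Consequently $m_j=\widetilde O(\min\{1,n4^{-j}\}\varepsilon^{-2})$ ensures $\mathbb EZ_j\le\varepsilon/(6JL)$. Markov's inequality then gives $\sum_jZ_j\le\varepsilon/2$ with the required probability. One copy costs $\widetilde O(n+4^j)$ evaluations, and $\min\{1,n4^{-j}\}(n+4^j)\le2n$. ∎

*Proof of Theorem 1.* With probability at least $2/3$, all $J$ models are accurate. Put $F_k=F+\vartheta\sum_{j<k}\|\cdot-x_j\|$. We show by induction that $F_k(x_k)\le\inf F_k+2^{-k}$. This holds for $k=0$. If it holds for $k$, then outside $B_k$,
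$$F_{k+1}>\inf F_k+2^{-k}\ge F_k(x_k)=F_{k+1}(x_k).$$
So $F_{k+1}$ attains its infimum in $B_k$, and Step 3 minimizes it within $2^{-k-1}$.

It follows that, for every $x$,
$$F(x)\ge F(x_J)-\eta^2/8-(\eta/8)\|x-x_J\|.$$
A step of length $\eta$ against the gradient now gives $\|\nabla F(x_J)\|\le3\eta/4$. Averaging the two steps of length $\sqrt\eta$ along an eigenvector with eigenvalue $\lambda$ gives
$$\eta\lambda/2+\eta^{3/2}/6\ge-\eta^{3/2}/4,$$
so $\lambda\ge-\sqrt\eta$. The query counts follow from Lemma 2. ∎

### 4.2 Stationary Points of the Hard Instance

A reader $y$ of level $i$ enters $G$ only through $\mathcal R_y-c_y\beta(y)$. The coefficient $c_y$ does not depend on $y$ or $u$. It lies in $[0,\Lambda^4\ell_i]$ and vanishes if the register has no active node. The next lemma shows that, up to a bounded error, a reader can only attract the head toward a true center.

**Lemma 3.** Suppose $|\partial_yG|\le1$. Then $|Y|<2$, and the following hold.

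- (a) If $u$ lies in the cell centered at $p$, then $|Y-\zeta_p\psi(q_p)|\le0.01$.
- (b) If $\beta(y)>0$, then $\|q_p\|<1$ for a center $p$ with $\zeta_p=1$.
- (c) If $c_y\beta'(y)=0$, then $\|\nabla_u\mathcal R_y\|\le C$. Otherwise $c_y\beta'(y)>0$, the center in (b) has $q_p\ne0$, and
$$\big\langle\nabla_u\mathcal R_y,\,q_p/\|q_p\|\big\rangle\ge c_y\beta'(y)/3-C.$$

*Proof.* Differentiating in $y$ gives
$$\chi'(Y)-\sum_p\zeta_p\psi(q_p+\epsilon Y\mathbf e_1)=\frac{\rho_i\,(c_y\beta'(y)+\partial_yG)}{\Lambda^5\ell_i}. \tag{6}$$
Since $|\beta'|\le4/\rho_i$, the right side is at most $5/\Lambda$ in magnitude. At most one summand on the left is nonzero, and $|\psi|\le1$. Hence $|Y|<2$, so $\chi'(Y)=Y$ and $\beta'(y)\ge0$. Only a cell containing $u$ can now contribute to (2) or (6). This gives (a) for small $\epsilon$.

If $u$ lies in no cell with $\zeta_p=1$, then $|Y|\le5/\Lambda$. In that case $\beta(y)$, $\beta'(y)$ and $\nabla_u\mathcal R_y$ all vanish, and we are done. So assume that $u$ lies in such a cell, and write $q=q_p$.

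If $\beta(y)>0$, then $Y\ge0.24$ and $\psi(q)\ge0.23$. This proves (b).

For (c), the envelope formula $\nabla\bar H(q)=\epsilon^{-1}\nabla H(q+\epsilon Y^*\mathbf e_1)$ gives
$$\nabla_u\mathcal R_y=-\frac{\Lambda^5\ell_i}{\rho_i}\int_{Y^*}^Y\nabla\psi(q+\epsilon s\mathbf e_1)\,ds.$$
The map $s\mapsto s-\psi(q+\epsilon s\mathbf e_1)$ vanishes at $Y^*$ and has derivative in $[1/2,2]$. By (6),
$$\nabla_u\mathcal R_y=-\lambda\,(c_y\beta'(y)+\partial_yG)\,\overline{\nabla\psi}\qquad\text{for some }\lambda\in[1/2,2],$$
where the bar denotes the average over the interval of integration. This proves the first assertion of (c).

If $\beta'(y)>0$, then $Y\in[0.24,0.76]$, so $\|q\|^2\in[0.23,0.77]$. Hence $\overline{\nabla\psi}=-2(q+\epsilon\bar s\mathbf e_1)$ for some $|\bar s|\le2$. It follows that $\langle-\overline{\nabla\psi},q/\|q\|\rangle\ge0.9$, which proves the second assertion. ∎

*Proof of Proposition 1.* At the origin no node is active and no head lies in a cell, so $G(0)\le CD^2\Lambda w_D$. Everywhere, $\kappa\ge-4V\ell_D$, and the other terms of level $i$ sum to at least $-CD\Lambda^5\ell_i$. This proves the gap bound. Now fix a point with $\|\nabla G\|\le1$.

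**Step 1: confinement.** The terms other than $\kappa$ contribute at most
$$CD\Lambda^4\ell_D/w_D+CVD^2<\Omega-1$$
to $|\partial_tG|$. Hence $t\in[-2\ell_D,5\ell_D]$. In particular, the root is not old.

Similarly, the terms other than $W_i$ contribute at most $CD\Lambda^2\ell_i/w_i$ to $|\partial_{u_k}G|$. Hence $|u_k-t|\le9\ell_i$ for every head of level $i$.

If $v$ is active, then $p_{v,k}-t\in(-7\ell_i,2\ell_i)$. This has three consequences for the head of its register.

- The only true cell that can contain $u$ is that of $v$.
- We have $|u_k-p_{v,k}|\le16\ell_i$.
- If $W_i'(u_k-t)\ne0$, then it has the sign of $u_k-p_{v,k}$, and $|u_k-p_{v,k}|>4\rho_i$.

Thus, whether or not a register has an active node, $W_i'(u_k-t)\ne0$ implies $c_y\beta'(y)=0$ for all its readers. Lemma 3(c) and $|\partial_{u_k}G|\le1$ then give
$$|W_i'(u_k-t)|\le C\Lambda. \tag{7}$$

For active $v$ with $u\ne p_v$, put $\nu=(u-p_v)/\|u-p_v\|$, and let $y_0$ be the flag reader. Summing Lemma 3(c) over the readers gives
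$$1\ge\langle\nabla_uG,\nu\rangle\ge\langle\nabla_u\mathcal U_v,\nu\rangle+g_v\beta'(y_0)/3-CD. \tag{8}$$

**Step 2: a mature node is good or bad.** Let $v$ be mature, and suppose $y_0/\rho_i\in[\frac12+\Lambda^{-3},\frac34-\Lambda^{-3}]$. Then $\beta'(y_0)=4/\rho_i$, and $u\ne p_v$ by Lemma 3(c). By (5), $g_v\beta'(y_0)/3\ge\Lambda^4$. Since $\|\nabla_u\mathcal U_v\|\le2\Lambda$, this contradicts (8).

Call $v$ *bad* if $y_0/\rho_i$ lies below this interval and *good* if it lies above. With $\delta=8\Lambda^{-3}$, bad nodes have $h_v\le\delta$ and good nodes have $h_v\ge1-\delta$.

**Step 3: good nodes give accurate outputs.** Let $v$ be good. By Lemma 3, its head lies in its true cell and $\psi(q_{p_v})\ge0.7$. Part (a) then shows that every digit reader has $\beta(y)=\zeta$, where $\zeta$ is the stored digit.

Each output $z$ occurs in at most one nonzero guidance summand, which contributes at most $\Lambda$ to $|\partial_zG|$. Therefore
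$$|\varphi_\omega'(z)-2\zeta\tau_i'(z+\ell_i)|\le1/2.$$
The expression inside the absolute value is at most $-1$ for $z\le\zeta\omega-w_i$ and at least $1$ for $z\ge\zeta\omega+w_i$. Hence $|z-\zeta\omega|\le w_i$.

**Step 4: good neighbors place the head.** Suppose that $v$ is young and all its children are good, or that $v$ is old and its parent is good. We claim that $h_v=1$.

In $\mathcal U_v$, the relevant gate equals $1$ and the other equals $0$. By Step 3, the relevant target is within $CDw_i\le\Lambda w_i$ of $p_v$ in each coordinate.

Assume $\|u-p_v\|\ge\rho_i/10$. In coordinates with $|u_k-p_{v,k}|\ge2\Lambda w_i$, the factor $\tau_i'$ equals $\operatorname{sign}\nu_k$. In the other coordinates, $|\nu_k|\le20\Lambda^{-2}$. So $\langle\nabla_u\mathcal U_v,\nu\rangle\ge\Lambda/2$, which contradicts (8). Thus $\psi(q_{p_v})\ge0.99$, and Lemma 3(a) gives $h_v=1$.

**Step 5: the clock.** Each gate of level $i$ has derivative at most $C/\ell_i$. By (4) and (7),
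$$\partial_tG=\kappa'(t)+2V\sum_v\gamma_v^{[1,e_v]}(1-h_v)+\sum_{v\ne\rm root}d_v\,(h_v-h_{v^+})+E,$$
where $|E|\le CD^2\Lambda\le V/10$.

If $d_v\ne0$, then $v$ is old, so $v^+$ is mature by (3). If $v^+$ is bad, then $h_v-h_{v^+}\ge-\delta$. If $v^+$ is good, Step 4 gives $0\le h_v-h_{v^+}\le\delta$. Also, $\delta\sum_vd_v\le C\delta VD^2\le V/10$.

Suppose some mature node is bad. Then $t>0$, so $\kappa'(t)\ge-V$ and
$$\partial_tG\ge-V+2V(1-\delta)-V/5>1,$$
a contradiction. Hence all mature nodes are good. By (3) and Step 4, all young and old nodes have $h_v=1$. Therefore $\partial_tG\le\kappa'(t)+V/2$.

Since $\kappa'\le-V$ for $t\le3\ell_D$, we conclude that $t\in(3\ell_D,5\ell_D]$. The root is then mature, hence good, and its head lies in its true cell. ∎

### 4.3 Splitting the Instance into Losses

A *ridge function* is a function of one linear form. For a function assigned to level $i$, define its *norm* as $\max_{1\le j\le3}w_i^j\sup\|\nabla^j\cdot\|$. For a table, take the maximum of this quantity over all coefficients $\zeta_p\in[-1,1]$.

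**Lemma 4.** There are $\Gamma=\Lambda^C$ and a function $\widetilde G$ such that $|\widetilde G-G|\le1$, $\|\nabla\widetilde G-\nabla G\|\le1/2$ and $\widetilde G(0)-\inf\widetilde G\le\Gamma2^D$. It is the sum of the tables and of finitely many ridge functions that do not depend on the shares. The norms of its terms of level $i$ sum to at most $\Gamma2^i$.

*Proof.* The terms built from $\kappa$, $W_i$, $\chi$ and $\varphi_\omega$ are ridge functions. Together with the tables, they make at most $CD$ terms per level, each of norm at most $C\Lambda^6\ell_i$. It remains to expand $\sum_v\mathcal N_v$.

Group the nodes by $(i,j\bmod128)$. Nodes in one group use the same variables and have the same $b_v$ modulo $64\ell_i$. Their functions of $t$ are consecutive translates by $128\ell_i$. A sum of these translates is the product of a $128\ell_i$-periodic function and a $128\ell_D$-periodic window, whose two edges are copies of $S$ at scale $\ell_i$.

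Each group therefore contributes at most $CD$ products of at most four periodic factors, evaluated at linear forms of norm at most $\Lambda$. Every factor $\phi$, of period $T\le128\ell_D$, satisfies
$$\sup|\phi|+\int_0^T\big(|\phi'|+w_i^4|\phi^{(5)}|\big)\le CA.$$
Here $A=\Lambda^4\ell_i$ for $g_v$, $A=\ell_i$ for $\tau_i$, and $A=1$ otherwise. Each product contains exactly one factor of the first two kinds.

Integration by parts bounds the Fourier coefficient $\hat\phi_k$ at frequency $\omega_k=2\pi k/T\ne0$ by $CA|k|^{-1}\min\{1,|w_i\omega_k|^{-4}\}$. Hence
$$\sum_k|\hat\phi_k|(1+w_i|\omega_k|)^3\le CA\log(2+T/w_i)\le CA\Lambda.$$
Multiplying the series expresses each product as a sum of functions $a\cos(\langle\omega,x\rangle+b)$ with $\sum|a|(1+w_i\|\omega\|)^3\le\Lambda^C\ell_i$. These series converge uniformly together with their gradients. A sufficiently long truncation gives $\widetilde G$, and Proposition 1 bounds its gap. ∎

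Now put $F(x)=2\eta\lambda\,\widetilde G(x/\lambda)$, ignoring any surplus coordinates. Then
$$\|\nabla F(x)\|\le\eta\quad\Longrightarrow\quad\|\nabla G(x/\lambda)\|\le1. \tag{9}$$
Define the *size* of a term of level $i$ as its norm times $2\eta\max_{1\le j\le3}\lambda^{1-j}w_i^{-j}$. The size bounds the first three derivatives of the rescaled term.

**Full queries.** Take $\lambda^2=8\eta\Gamma(D+1)$, and let $D$ be the largest depth with $\lambda^32^D\le1$. Then $2^D=\widetilde\Omega(\eta^{-3/2})$. Since $w_i\ge2^{i/3}$, the sizes at level $i$ sum to at most
$$\frac1{4(D+1)}\max_{1\le j\le3}(\lambda2^{i/3})^{3-j}\le\frac1{4(D+1)}.$$

**Sampled queries.** Here $w_i=1$. Take $\lambda=1$, and let $D$ be the largest depth with $16\eta\Gamma(D+1)2^D\le1$. Then $2^D=\widetilde\Omega(\eta^{-1})$. With $\mu_i=2^{i-D-1}$, the sizes at level $i$ sum to at most $\mu_i/(4(D+1))$.

In each table of level $i$, replace $\zeta_p$ by $\sigma_p/\mu_i$, where the $\sigma_p\in\{\pm1\}$ are independent with means $\mu_i\zeta_p$. This preserves the mean of the table and multiplies its size by $1/\mu_i$.

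**The losses.** In both cases the gap of $F$ is at most $1$, the sizes sum to at most $1/4$, and $D=O(\log(1/\eta))$. Assign to the terms positive rational probabilities that are at least their sizes and do not depend on the shares. A random loss is a term drawn with these probabilities and divided by its probability. In the sampled case it receives fresh signs.

This loss has mean $F$ and satisfies Assumptions 1 and 2. It takes finitely many values, with rational probabilities. Repeating losses therefore gives a problem of the form (1) in $\mathcal F_r^n$, with the same $N$ for all shares.

### 4.4 Counting Queries

*Proof of Theorem 2.* For (i), (ii) and (iv), use the instance above with random shares and $r=1,2,3$, respectively. In the sampled case, we also tell the algorithm which term each sample uses.

A query to a table *inspects* the cell that contains the table's argument, if there is one. All derivatives of the table at the query point are determined by the coefficient of that cell. Hence the number of inspections at each level is at most $Q'$, where $Q'=CDQ$ for full queries and $Q'=Q$ for sampled queries.

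Put $\delta_0=1/(100(D+1))$. Let $\theta_i=1/2$ for full queries and $\theta_i=\delta_0/\mu_i^2$ for sampled queries. We count an inspection when its query is posed, before the answer is given.

- A cell of level $i$ is *opened* once it has more than $\theta_i$ inspections.
- A node of level $i$ is *heavy* once its cells together have more than $\delta_0M_i^r\theta_i$ inspections.

Choose a uniformly random leaf, independently of everything else, and let $v_0,\dots,v_D$ be its path to the root. The node $v_i$ is uniform among $2^{D-i}$ nodes, so
$$\mathbb P(\text{some $v_i$ becomes heavy})\le\sum_{i=0}^D\frac{Q'}{\delta_0M_i^r\theta_i2^{D-i}}. \tag{10}$$

Stop the run, without answering, at the first query that makes a path node heavy or opens the true cell of a path node. Let $\mathcal A$ be the event that no path node is heavy at the end of this possibly stopped run, and that one of the following holds:

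- the true cell of a path node has been opened;
- the run was not stopped, and its rescaled output places the root's head in the root's true cell.

By (9) and Proposition 1, a successful run lies in $\mathcal A$ or in the event of (10).

Let $\mathbb P_0$ be the law obtained by replacing the words of all path nodes by zeros, keeping the budget $Q$. The shares $m_{v_0},\dots,m_{v_{D-1}}$ affect only the words and true centers of path nodes. Under $\mathbb P_0$, given the path, they are therefore independent of the other shares and of the unstopped run. Conditionally on these, $p_{v_i}$ is uniform over $M_i^r$ centers. At most $\delta_0M_i^r$ cells of $v_i$ are opened while $v_i$ is not heavy. For small $\eta$ this gives
$$\mathbb P_0(\mathcal A)\le(D+1)\delta_0+M_D^{-r}\le0.02.$$

Next compare the joint laws of the path, the shares and the stopped run under $\mathbb P$ and $\mathbb P_0$. For full queries they coincide, because no answered query inspects a modified cell.

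For sampled queries, at most $\theta_i$ answered queries inspect the true cell of $v_i$. Each reveals either a sign already seen or a new sign, whose mean is $0$ or $\mu_i$ under $\mathbb P$ and $0$ under $\mathbb P_0$. A new sign contributes at most $\mu_i^2$ to the relative entropy. By the chain rule, the total is at most $\sum_i\theta_i\mu_i^2=0.01$. Pinsker's inequality bounds the total variation distance by $0.08$.

Thus $\mathbb P(\mathcal A)\le0.1$ in both cases, and the right side of (10) must be at least $1/2$. Therefore
$$Q'\ge cD^{-2}\min_iM_i^r\theta_i2^{D-i}.$$
The minimum is at least

- $c\,2^{2D/3}=\widetilde\Omega(\eta^{-1})$ for full queries with $r=1$;
- $c\,2^D=\widetilde\Omega(\eta^{-3/2})$ for full queries with $r=2$;
- $\delta_0\,8^D=\widetilde\Omega(\eta^{-3})$ for sampled queries with $r=3$.

Since $\mathcal F_r^n$ grows with $r$, this proves (i), (ii) and (iv).

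For (iii), let $\phi_\pm(x)=\sqrt{1+(x_1\mp1)^2}$, and take
$$f(x;\sigma)=2\eta(\phi_++\phi_-)+\sigma(\phi_+-\phi_-)/8,$$
where the sign $\sigma$ has mean $\pm16\eta$. Increasing $\eta$ slightly, we may assume that it is rational. The two objectives are $4\eta\phi_\pm$, and their sets of $\eta$-stationary points are disjoint. Each query reveals at most one new sign, which contributes relative entropy $O(\eta^2)$. Pinsker's inequality gives $Q\ge c\eta^{-2}$. ∎

## 5 Conclusion

A bound on the rank of the sample Hessians cannot improve the exponent $3/2$ for iterations once rank two is allowed, or the exponent $3$ for evaluations once rank three is allowed. For losses with bounded derivatives and smaller index, the optimal exponents are $1$ and $2$.

Two questions remain open here. Theorem 1(ii) assumes index two, and we do not know whether it extends to all losses whose Hessians have rank two. We also do not know whether the rates of Theorem 1 can be attained in polynomial time.
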